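# Byzantine-Tolerant Distributed Sparse Linear Discriminant Analysis with a Trusted Master and Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian multiclass sparse discriminant analysis with an unknown, well-conditioned covariance matrix. A trusted master holds $n_0$ observations, $M$ local machines hold $n\le n_0$ each, and a fraction $\alpha$ of the local machines is Byzantine. Let $D=s\log(ep/s)$, where $s$ is the sparsity and $p$ the dimension. Suppose that $\alpha$ is bounded away from one, $n$ exceeds a constant, $n_0$ and $Mn$ exceed a constant multiple of $D$, and part of the master's sample is hidden from the Byzantine machines. We give an algorithm whose error after a fixed number of rounds is, apart from a geometrically decaying initialization term, of order

$$\sqrt{\frac{D}{Mn}}+\frac{\alpha}{\sqrt{nH}},\qquad H\asymp\min\Big\{1+\alpha\sqrt{\frac{n_0}{n}},\ \log\Big(e+\frac{\alpha^2M}{D}\Big),\ n\Big\}.$$

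For $2\le s\le p/4$, no method improves on the smaller of this rate and the master's own rate $\sqrt{D/n_0}$. Trusted data can therefore push the Byzantine term below the usual $\alpha/\sqrt n$, but the unknown covariance stops it at $\alpha/n$. Each local machine sends $O(pH)$ numbers per round. The master's computation is not polynomial-time. For $\alpha$ bounded below $1/2$, a polynomial-time variant also improves the bound of Bao et al. [2022].

## 1 INTRODUCTION

Linear discriminant analysis (LDA) is a standard method for classifying high-dimensional observations. It assumes $X\mid Y=k\sim\mathcal N(\mu_k,\Sigma)$ for $k=1,\dots,K$. The slopes of the Bayes rule are the discriminant directions $\theta_k^*=\Sigma^{-1}(\mu_k-\mu_1)$, which can be estimated from few observations when they are $s$-sparse.

When the data are spread over many machines, two further difficulties arise. A $p\times p$ covariance matrix is too large to transmit, and some machines may be Byzantine, that is, may send arbitrary messages. Bao et al. [2022] addressed both by combining coordinate-wise medians with a surrogate loss on a trusted master. Suppose every machine holds $n$ observations, $N=(M+1)n$, $\alpha<1/2$, and the initial error is $a_n$. Their Theorem 3.1 bounds the error after $T$ rounds by

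$$O_{\mathbb P}\left(\sqrt{\frac{s\log p}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}+\sqrt s\,a_n\Big(\frac{s\log p}{n}\Big)^{T/2}\right).\tag{1.1}$$

(Their Corollary 3.1 displays the two middle terms without $\sqrt s$. The theorem and the accompanying discussion both carry this factor.)

Without trusted data, a term $\alpha/\sqrt n$ is unavoidable [Yin et al., 2018]. In this model, however, the master is trusted, and its sample can be used to judge the other machines. We ask how far this reduces the Byzantine term when $\Sigma$ is unknown.

### 1.1 OUR CONTRIBUTIONS

We consider two settings, with precise conditions in Section 3.

- **Private master:** any $\alpha<1$ is allowed, and the master keeps part of its sample hidden until it is used.
- **Public master:** $\alpha$ is bounded below $1/2$, and the Byzantine machines may see all data.

Our results are the following.

1. With a private master and $\alpha$ bounded away from one, we attain the Byzantine term $\alpha/\sqrt{nH}$. The local sample size may be far smaller than $s$, and the number of machines has no upper limit.
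2. We prove a matching lower bound. It includes a barrier $\alpha/n$ caused by the unknown covariance, which persists however many machines there are, until the master can do as well alone.
3. With a public master, we replace the two middle terms of (1.1) by $\alpha/\sqrt n$, or by $\alpha\sqrt{s/n}$ in polynomial time. The factor $\sqrt s$ in the last term also disappears.

The proofs rest on a local message that is exactly Gaussian (Lemma A.1) and on a packing inequality for Gaussian laws with different covariance matrices (Lemma A.3).

### 1.2 RELATED WORK

Direct estimators of sparse discriminant directions were proposed by Cai and Liu [2011] and Mai et al. [2019], and Cai and Zhang [2019] found the centralized minimax rate. Tian and Gu [2017] gave a distributed method without failures. Our update combines the linear program of Cai and Liu with the surrogate iteration of Jordan et al. [2019] and Bao et al. [2022].

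Coordinate-wise aggregation still carries a factor $\sqrt s$ on the Byzantine term in recent multiclass work [Wang et al., 2026]. Dimension-free contamination terms are known for Gaussian means [Chen et al., 2018] and for dense distributed learning [Zhu et al., 2023]. Our first aggregation rule is a standard directional median of this kind.

Charikar et al. [2017] introduced the strategy of building a list from untrusted data and choosing from it with trusted data. Our second rule uses the overlapping-subsets argument of Steinhardt et al. [2018] and Diakonikolas et al. [2018]. With a hidden clean sample, Liu et al. [2023] tolerate a Byzantine majority in dense problems, but their error stays of order at least $n^{-1/2}$.

The closest work is Chen et al. [2025]. For $\mathcal N(\mu,I_d)$ with inlier fraction $\gamma\le1/2$, they obtain error $\epsilon$ from a list of size $L=\exp(O(\log^2(1/\gamma)/\epsilon^2))$, using $d^{O(\log L)}+e^L$ untrusted samples. They also select from the list with trusted data. We take from them the idea of counting observations in maximum-likelihood cells and applying Sudakov's inequality. Their argument needs a known covariance, and our lower bound shows that arbitrarily high accuracy is impossible without it. The likelihood envelope that we bound is, for identity covariance, the Wills functional studied by Mourtada [2023]. Logarithmic reductions of contamination bias also occur under realizable contamination [Verchand et al., 2026].

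### 1.3 NOTATION

A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $\|\cdot\|$ for the Euclidean or spectral norm and

$$\|x\|_*=\max\{v^\top x:\ \|v\|=1,\ v\text{ is }2s\text{-sparse}\}.$$

The standard normal upper tail is $\bar\Phi$, and $m_q\asymp\sqrt q$ is the median of $\sqrt{\chi^2_q}$. Sample medians are lower medians. The letters $C,c$ denote large and small positive constants that may change between appearances.

## 2 MODELS AND ALGORITHMS

The observations are independent. Class sizes are fixed, and each class makes up at least a fraction $\pi_0$ of every machine's sample. A set of at most $\alpha M$ local machines, fixed before the data are drawn, is Byzantine. Here $\alpha M<M$ is an integer. These machines may collude, and they know the parameters and all data and random bits of the local machines. Put

$$\gamma=1-\alpha,\qquad h=\gamma M,\qquad \Lambda=\log(1/\gamma),\qquad D=s\log(ep/s),$$

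$$H=\min\Big\{1+\Lambda\sqrt{n_0/n},\ \ \Lambda+\log\big(e+M\Lambda^2/D\big),\ \ n\Big\}.\tag{2.1}$$

We assume $c_0^{-1}I\preceq\Sigma\preceq c_0I$ and that all Mahalanobis distances between class means are at most $\Delta$. The master divides each class into an open half and $T$ equal reserved blocks. Let $\widehat\Sigma_0$ be the unbiased pooled covariance matrix of the open half.

The directions are updated in parallel. We therefore fix $k$ and write $\theta^*=\theta_k^*$ and $\delta=\mu_k-\mu_1$. For a broadcast vector $\theta\neq0$, define

$$\sigma^2=\theta^\top\Sigma\theta,\qquad \tau=\theta^\top\delta/\sigma^2,\qquad \eta=\Sigma(\theta^*-\tau\theta).$$

Each round estimates $\eta$ and $\tau$.

**Local messages.** A machine takes $q=\lfloor\pi_0n\rfloor$ observations from each of classes $1$ and $k$. It forms the difference of class means $B\sim\mathcal N(\delta,2\Sigma/q)$ and $q$ orthonormal within-class contrasts. The contrasts are the rows of a matrix $R\in\mathbb R^{q\times p}$, and they are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $B$. Let

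$$a=\theta^\top B,\qquad y=R\theta,\qquad w=2(1+\Delta)^2,\qquad \nu=\sqrt{q/(2+w)}.$$

The machine always sends the scalars $a$ and $\|y\|/m_q$. If $qa^2\le w\|y\|^2$, it also *responds* with a matrix $U\in\mathbb R^{r\times p}$, where $r\le q-1$. As functions of $(a,y)$, it chooses

- $g_1\in\mathbb R^q$ with $g_1^\top y=a$ and $\|g_1\|^2=w/q$;
- orthonormal $g_2,\dots,g_r$ orthogonal to both $y$ and $g_1$.

With independent $E_j\sim\mathcal N(0,I_p)$, the rows of $U$ are

$$U_1=\nu(B-R^\top g_1)+E_1,\qquad U_j=R^\top g_j+E_j\quad(2\le j\le r).\tag{2.2}$$

Let $P_{z,\Omega}$ be the law of a matrix with $r$ independent rows, the first $\mathcal N(z,\Omega)$ and the others $\mathcal N(0,\Omega)$. Lemma A.1 shows that honest responses have law $P_{\nu\eta,\Omega}$ for some $\Omega$. Let $M'$ be the number of responses.

**Aggregation 1 (Median-aggregation).** Take $r=1$. Let $\mathcal N_0$ be the union, over supports, of minimal $1/2$-nets of the $2s$-sparse unit vectors. Set $\widehat\eta=\widehat z/\nu$, where $\widehat z$ minimizes

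$$\max_{v\in\mathcal N_0}\big|v^\top z-\operatorname{median}(v^\top U_1)\big|.$$

In the *coordinate-wise version*, $\widehat z$ is the coordinate-wise median of the $U_1$. In both versions, $\widehat a$ and $\widehat\sigma$ are the medians of the two scalars.

**Aggregation 2 (Subset-aggregation).** Take $r=1$ and

$$h_0=\lceil h/2\rceil,\quad j=\lceil\gamma h_0/8\rceil,\quad L=\lceil4/\gamma\rceil,\quad \epsilon=C\big(\sqrt{D/(\gamma^2M)}+\sqrt{1+\Lambda}\big).$$

Call $z$ *plausible* if there are $h_0$ responses such that the average of any $j$ of them is within $\epsilon/2$ of $z$ in $\|\cdot\|_*$.

**Aggregation 3 (Likelihood-aggregation).** For a small constant $\kappa$, take

$$L=\lceil e^{\kappa H}\rceil,\quad r=\lceil48\log L\rceil,\quad \xi=CL^4\sqrt{D/h},\quad \epsilon=C\Lambda/\sqrt H,\quad \widehat h=\max\{M'-\alpha M,\ h/2\}.$$

Let $\mathcal A$ consist of the sets $\{U:Q_1(UF)>0,\dots,Q_L(UF)>0\}$, where $F$ has $L^2$ columns, each $2s$-sparse, and the $Q_i$ are polynomials of degree at most two. Call $z$ *plausible* if, for some $\Omega'$ with $I\preceq\Omega'\preceq(c_0+1)I$,

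$$\#\{\text{responses in }A\}\ge\widehat h\,\big(P_{z,\Omega'}(A)-\xi\big)\quad\text{for every }A\in\mathcal A.\tag{2.3}$$

**Selection.** In Aggregations 2 and 3, the master takes a maximal set of plausible points at pairwise $\|\cdot\|_*$-distance greater than $\epsilon$. Dividing by $\nu$ gives a list $\eta_1,\eta_2,\dots$. For each pair in the list, it picks a $2s$-sparse unit vector attaining $\|\eta_l-\eta_{l'}\|_*$.

After all messages of round $t$ have arrived, the master computes its own message from reserved block $t$, with $r=1$ and $q_0\asymp n_0$ in place of $q$. Let $V$ be its first row divided by the corresponding $\nu_0$, and let $\widehat a,\widehat\sigma$ be its scalars. The estimate $\widehat\eta$ is the list member minimizing $\max_v|v^\top(\eta_l-V)|$ over the chosen vectors $v$.

All choices are made measurably, and any undefined output is set to zero.

> **Algorithm 1.**
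>
> **Input:** $s$, $\alpha$, $T$, initial estimators with error bound $b_0>0$, and the rate $\rho$ from Theorem 3.1.
>
> For $t=1,\dots,T$ and each $k$:
>
> 1. The master rounds $\widehat\theta^{(t-1)}$ to the nearest point of $b_{t-1}s^{-1/2}\mathbb Z^p$. It broadcasts the result as $\theta$, or broadcasts $e_1$ if the result is zero.
> 2. The local machines send their messages.
> 3. The master computes $\widehat\eta$ and $\widehat\tau=\widehat a/\widehat\sigma^2$.
> 4. With $\lambda_t=C(\rho+b_{t-1}\sqrt{D/n_0})$, the master solves
> $$\min_u\|u\|_1\quad\text{subject to}\quad\|\widehat\Sigma_0(u-\widehat\tau\theta)-\widehat\eta\|_*\le\lambda_t.\tag{2.4}$$
> It keeps the $s$ largest entries in absolute value as $\widehat\theta^{(t)}$ and sets $b_t=24c_0\lambda_t$.

A private master uses Aggregation 3 if $H\ge C_1(1+\Lambda)$, for a large constant $C_1$. Otherwise it uses Aggregation 1 if $\alpha\le1/4$ and Aggregation 2 if $\alpha>1/4$. A public master always uses Aggregation 1.

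Each machine sends $O(rp)$ numbers per class and round. We have $r=O(H)$ and $H=O(\log(eM))$. When $n_0=n$, Aggregation 3 is never used and $r=1$.

## 3 THEORETICAL RESULTS

Fix the number of rounds $T$ and a failure probability $\zeta\in(0,1)$. Constants may depend on $K,\pi_0,c_0,\Delta,T,\zeta$, and on $\alpha_0$ or $\gamma_0$ where these appear. The algorithm knows these quantities. We use the following conditions.

**(C1)** The model of Section 2 holds, with the stated bounds $c_0$ and $\Delta$, and every $\theta_k^*$ is $s$-sparse.

**(C2)** For a sufficiently large constant $C_0$, we have $n_0\ge n\ge C_0$ and $\min\{n_0,\gamma^2Mn\}\ge C_0D$.

**(C3)** The initial estimators are $s$-sparse, and $\max_k\|\widehat\theta_k^{(0)}-\theta_k^*\|\le b_0$ with probability at least $1-\zeta/4$.

**(C4)** For every $t$, reserved block $t$ is independent of the initial estimators, the remaining data and all messages of rounds $1,\dots,t$, taken jointly.

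The assumptions of Theorem 3.1 in Bao et al. [2022] imply (C1)–(C3) for large $n$, with $b_0\asymp a_n$. We do not need their lower bound on class separation or their requirement that $n$ be at least a power of $N$. The open half of the master's sample supplies an initial estimator with $b_0\asymp\sqrt{D/n_0}$ (Appendix A.5). Condition (C4) defines a private master. It holds when neither the initial estimators nor the Byzantine machines have access to a reserved block before its use.

### 3.1 ESTIMATION ERROR BOUND

**Theorem 3.1.** *Suppose that (C1)–(C3) hold. With probability at least $1-\zeta$, Algorithm 1 satisfies*

$$\max_{2\le k\le K}\|\widehat\theta_k^{(T)}-\theta_k^*\|\le C\Big\{\rho+b_0\Big(\frac D{n_0}\Big)^{T/2}\Big\}$$

*in each of the following cases.*

*(a) The master is private, so that (C4) holds, $\alpha<1$ is arbitrary, and*

$$\rho=\sqrt{\frac D{\gamma^2Mn}}+\frac\Lambda{\sqrt{nH}}.\tag{3.1}$$

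*(b) The master is public, $\alpha\le\alpha_0<1/2$, and $\rho=\sqrt{D/(Mn)}+\alpha/\sqrt n$.*

*(c) The setting is that of (b), the coordinate-wise version of Aggregation 1 is used, and $\rho=\sqrt{D/(Mn)}+\alpha\sqrt{s/n}$.*

Parts (b) and (c) improve (1.1) in its original setting. Part (c) needs only medians and the convex program (2.4), whose constraint is evaluated by sorting, so it runs in polynomial time.

Part (a) allows a Byzantine majority and goes below $\alpha/\sqrt n$. For a fixed $\alpha\in(0,1)$, its Byzantine term has order

$$\max\Big\{\frac1{(nn_0)^{1/4}},\ \frac1{\sqrt{n\log(e+M/D)}},\ \frac1n\Big\}.$$

The three entries are the limits set by the trusted sample, the number of machines and the unknown covariance. With polynomially many machines, the gain over $n^{-1/2}$ is at most of order $\sqrt{\log n}$. With exponentially many, it can be polynomial. For example, if $D\ge n^2$, $n_0=Dn$ and $M\ge De^n$, the master alone has error of order $n^{-1/2}$, while one round of Algorithm 1 gives $n^{-1}$.

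### 3.2 MINIMAX LOWER BOUND

**Theorem 3.2.** *Let $2\le s\le p/4$, $n_0\ge D$, $c_0\ge2$ and $\Delta\ge K$. For every protocol, with unlimited communication and computation, there are a model satisfying (C1) and an attack that does not use the master's data for which*

$$\|\widehat\theta_2-\theta_2^*\|\ge c\min\left\{\sqrt{\frac D{n_0}},\ \sqrt{\frac D{\gamma Mn}}+\frac\Lambda{\sqrt{nH}}\right\}$$

*with probability at least $1/8$. The constant $c$ is universal.*

The models in the proof have a common support of size at most $s$ and class separation at least one. The bound therefore also applies to the narrower model of Bao et al. [2022].

**Corollary 3.1.** *Assume (C2) and the conditions of Theorem 3.2, and let $\rho$ be given by (3.1). Suppose that*

- *either $\gamma\ge\gamma_0$ for a constant $\gamma_0>0$, or $\gamma^2M\ge D$;*
- *$(D/n_0)^{(T+1)/2}\le\rho$ for a fixed $T$.*

*Then, for a private master and fixed $\zeta<1/8$, the minimax error at confidence $1-\zeta$ has order $\min\{\sqrt{D/n_0},\rho\}$. It is attained in at most $T$ rounds.*

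The last condition holds once $T\ge\log(Mn/n_0)/\log(n_0/D)$. Under the growth assumptions of Bao et al., this is a constant.

## 4 CONCLUSIONS

Under the conditions of Corollary 3.1, a private master reduces the Byzantine term to $\Lambda/\sqrt{nH}$, and this is optimal. Several questions remain open. The upper and lower bounds can differ when $\gamma\to0$ and $\gamma^2M<D$. Parts (a) and (b) of Theorem 3.1 rely on exhaustive searches, and we do not claim efficient implementations of them. We have also kept $K$ fixed and treated $s$ and $\alpha$ as known.

## A PROOF OF THEOREM 3.1

We designate exactly $h$ honest machines and regard the rest as Byzantine. Write $\omega=c_0+1$. We may assume $\alpha_0\ge1/4$, and in part (a) we take $\alpha_0=1/4$.

### A.1 THE LOCAL MESSAGE

**Lemma A.1.** *Fix $\theta\ne0$. An honest machine fails to respond with probability at most $3e^{-q/16}$. Conditionally on any $(a,y)$ for which it responds, $U\sim P_{\nu\eta,\Omega}$, where*

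$$\Omega=I+\Gamma,\qquad\Gamma=\Sigma-\Sigma\theta\theta^\top\Sigma/\sigma^2.$$

*In particular, $I\preceq\Omega\preceq\omega I$.*

*Proof.* We have $|\theta^\top\delta|\le\sigma\Delta$, so $|a|\le\sigma(\Delta+1)$ except with probability $2e^{-q/4}$. The bound $\mathbb P(\chi_q^2\le q/2)\le e^{-q/16}$ gives $\|y\|^2\ge q\sigma^2/2$ except with probability $e^{-q/16}$. Together these imply $qa^2\le w\|y\|^2$. This inequality says that the shortest solution of $g^\top y=a$ has squared norm at most $w/q$, so $g_1$ exists.

Put $\beta=\Sigma\theta/\sigma^2$. Gaussian regression gives

$$B=\eta+a\beta+\sqrt{2/q}\,B^\perp,\qquad R=y\beta^\top+R^\perp.$$

Here $B^\perp$ and the rows of $R^\perp$ are i.i.d. $\mathcal N(0,\Gamma)$ and independent of $(a,y)$. Hence

$$B-R^\top g_1=\eta+\sqrt{2/q}\,B^\perp-(R^\perp)^\top g_1,\qquad R^\top g_j=(R^\perp)^\top g_j\quad(j\ge2).$$

Given $(a,y)$, these vectors are independent, because the $g_j$ are orthogonal. Their covariances are $(2+w)\Gamma/q$ and $\Gamma$. Substituting in (2.2) proves the claim. ∎

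### A.2 MEDIANS

**Lemma A.2.** *Let $Y_1,\dots,Y_{h'}$ be independent, with $\mathbb P(\pm(Y_i-m)>\varsigma t)\le\bar\Phi(t)$ for $t\ge0$. Let $G$ be the largest distance between $m$ and the sample median that can be produced by adding at most $\beta h'$ values, where $\beta\le\beta_0<1$. Then, with constants depending on $\beta_0$,*

$$\mathbb P\big(G>\varsigma(C\beta+u)\big)\le2e^{-ch'u^2}\qquad(u\ge0).$$

*Proof.* Define $t_0\le C\beta$ by $\bar\Phi(t_0)=(1-\beta)/2$. If the median exceeds $m+\varsigma(t_0+u)$, then so do at least $h'\bar\Phi(t_0)$ of the $Y_i$. By Chernoff's bound, this has probability at most

$$\exp\{-h'\,\mathrm{kl}(\bar\Phi(t_0),\bar\Phi(t_0+u))\}.$$

For bounded $u$, Pinsker's inequality shows that the divergence is at least $cu^2$. For large $u$, the same follows from $\mathrm{kl}(x,x')\ge x\log(1/x')-\log2$ and $\bar\Phi(t_0+u)\le e^{-u^2/2}$. The lower tail is symmetric. ∎

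### A.3 A PACKING INEQUALITY WITH UNKNOWN COVARIANCE

**Lemma A.3.** *Let $p_l$ be the density of $P_l=P_{z_l,\Omega_l}$ for $l=1,\dots,L$, in any dimension, with $I\preceq\Omega_l\preceq\omega I$. Suppose that, for some $\lambda>0$,*

$$\int\max_lp_l\le e^\lambda,\qquad\log L\ge4(1+\lambda),\qquad r\ge48\log L.$$

*Then $\min_{l\ne l'}\|z_l-z_{l'}\|\le C\lambda/\sqrt{\log L}$, where $C$ depends only on $\omega$.*

*Proof.* **Step 1: many laws are close to one of them.** Let $\bar p=\max_lp_l$. Since $\min(p_l,p_{l'})\ge p_lp_{l'}/\bar p$, the Cauchy–Schwarz inequality gives

$$\sum_{l,l'}\int\min(p_l,p_{l'})\ge\int\frac{(\sum_lp_l)^2}{\bar p}\ge L^2e^{-\lambda}.$$

After relabeling, the overlaps $o_l=\int\min(p_1,p_l)\in[0,1]$ have average at least $e^{-\lambda}$. The set $\mathcal I=\{l:o_l\ge e^{-2\lambda}\}$ therefore has at least $L/(e^\lambda+1)$ elements. Translate the first row so that $z_1=0$.

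For $l\in\mathcal I$, we have $\mathrm{TV}(P_1,P_l)\le2\lambda$ and

$$2\lambda\ge-\log\int\sqrt{p_1p_l}=\frac14z_l^\top(\Omega_1+\Omega_l)^{-1}z_l+\frac r2\sum_i\log\frac{1+t_i}{2\sqrt{t_i}},$$

where $t_i\in[1/\omega,\omega]$ are the eigenvalues of $\Omega_l^{-1}\Omega_1$. Thus $\|z_l\|^2+r\sum_i(t_i-1)^2\le C\lambda$. With $\vartheta_l=\Omega_l^{-1}z_l$, it follows that

$$\mathrm{KL}(P_1\|P_l)\le C\lambda,\qquad\|\vartheta_l\|^2\le C\lambda,\qquad\|\vartheta_l-\Omega_1^{-1}z_l\|\le C\lambda/\sqrt r.\tag{A.1}$$

Let $d_0$ be the smallest distance between $\vartheta_l$ and $\vartheta_{l'}$ over distinct $l,l'\in\mathcal I$. By the last bound in (A.1), it suffices to prove $d_0\le C\lambda/\sqrt{\log L}$.

**Step 2: remove the covariances by a rotation.** Let $Z\sim P_1$, and let $O$ be an independent uniform $r\times r$ orthogonal matrix. Then $OZ\sim P_1$, and $u=O^\top e_1$ is uniform on the sphere. For some functions $f_l$, the likelihood ratios $\ell_l=p_l/p_1$ satisfy

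$$\ell_l(OZ)=f_l(Z^\top Z)\exp(u^\top Z\vartheta_l).$$

Put $\bar\ell_l(Z)=\mathbb E_O\ell_l(OZ)$. Since $\mathbb E_ue^{u^\top x}\le e^{\|x\|^2/(2r)}$,

$$\log\ell_l(OZ)\ge u^\top Z\vartheta_l-Y_l,\qquad Y_l:=(\log\bar\ell_l)_-+\frac{\|Z\vartheta_l\|^2}{2r}.\tag{A.2}$$

Jensen's inequality gives

$$-\mathbb E\log\bar\ell_l\le\mathrm{KL}(P_1\|P_l),\qquad\mathbb E(\log\bar\ell_l)_+\le\mathbb E(\bar\ell_l-1)_+\le\mathrm{TV}(P_1,P_l).$$

Adding these bounds controls $\mathbb E(\log\bar\ell_l)_-$. With (A.1), we obtain $\mathbb EY_l\le C_2\lambda$ for $l\in\mathcal I$.

**Step 3: minoration.** Let $S=\{l\in\mathcal I:Y_l\le8C_2\lambda\}$, which depends only on $Z$. Two applications of Markov's inequality give $|S|\ge|\mathcal I|/2\ge\sqrt L$ with probability at least $3/4$. By the $\chi^2$ bound used in Lemma A.1, with probability at least $1-L^2e^{-r/16}\ge3/4$,

$$\|Z(\vartheta_l-\vartheta_{l'})\|^2\ge rd_0^2/2\quad\text{for all distinct }l,l'\in\mathcal I.$$

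Let $\mathcal E$ be the intersection of these two events, so $\mathbb P(\mathcal E)\ge1/2$.

Sudakov's inequality [Vershynin, 2018, Section 7.4] states that $\mathbb E\max_{l\in S}g^\top x_l\ge c\min_{l\ne l'}\|x_l-x_{l'}\|\sqrt{\log|S|}$ for a standard normal vector $g$. Writing $g=\|g\|u$ and using $\mathbb E\|g\|\le\sqrt r$, we get, on $\mathcal E$,

$$\mathbb E_u\max_{l\in S}u^\top Z\vartheta_l\ge c\,d_0\sqrt{\log L}.$$

We use (A.2) on $\mathcal E$, and $\max_l\log\ell_l\ge\log\ell_1=0$ on its complement. This gives

$$\lambda\ge\log\mathbb E\max_l\ell_l(OZ)\ge\mathbb E\max_l\log\ell_l(OZ)\ge\tfrac c2d_0\sqrt{\log L}-8C_2\lambda,$$

which is the required bound on $d_0$. ∎

### A.4 ONE ROUND OF AGGREGATION

**Proposition A.1.** *Fix $t$ and $k$. Outside an event of probability $\zeta/(2TK)$, the inequality $\|\widehat\theta^{(t-1)}-\theta^*\|\le b_{t-1}$ implies*

$$\|\widehat\eta-\eta\|_*+\sigma|\widehat\tau-\tau|\le C\rho.$$

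*The constant does not depend on $b_{t-1}$.*

*Proof.* **Reduction to a fixed broadcast.** The rounded vector is an $s$-sparse lattice point within $2b_{t-1}$ of $\theta^*$. A volume comparison gives at most $e^{3s}$ such points on each support. The broadcast therefore lies in a deterministic set of size at most $e^{5D}$.

Take $x=CD$ with $C$ large. Each statement below about the honest local machines fails, for a fixed $\theta$, with probability at most a fixed multiple of $e^{-x}$. A union bound then covers the actual broadcast, however the Byzantine machines have influenced it.

Let $h'$ be the number of honest responses. By Lemma A.1 and (C2),

$$\mathbb P\big(h'<(\tfrac12+\alpha_0)h\big)\le2^h(3e^{-q/16})^{(1/2-\alpha_0)h}\le e^{-x}.$$

Condition on the honest pairs $(a,y)$, and suppose $h'\ge(\frac12+\alpha_0)h$. The honest responses are then i.i.d. $P_{\nu\eta,\Omega}$, and $\nu\asymp\sqrt n$.

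**Aggregation 1.** The ratio $\beta=\alpha M/h'$ is at most $2\alpha/(\frac12+\alpha_0)$, so it is $O(\alpha)$ and bounded away from one. We have $|\mathcal N_0|\le e^{6D}$ and $\|z\|_*\le2\max_{v\in\mathcal N_0}|v^\top z|$. Lemma A.2 and a union bound show that every directional median is within $C(\alpha+\sqrt{D/M})$ of $\nu v^\top\eta$. Comparing $\widehat z$ with the candidate $\nu\eta$ gives

$$\|\widehat\eta-\eta\|_*\le C\big(\alpha+\sqrt{D/M}\big)/\sqrt n.$$

This is the rate in (b). When (a) uses this rule, $H\le2C_1$ and $\alpha\le\Lambda$, so the bound is again $O(\rho)$.

For the coordinate-wise version we use Theorem 1 of Chen et al. [2015]. It states that if $(X_i)$ are jointly Gaussian vectors whose covariance matrix is at most $\omega$ times its block diagonal, then

$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^\omega\big)^{1/\omega}\quad\text{for all }f_i\ge0.$$

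Let $X_i$ collect coordinate $i$ of the honest responses. The hypothesis holds because $I\preceq\Omega\preceq\omega I$. Let $G_i$ be the deviation in Lemma A.2 for this coordinate. For small $c$, that lemma gives $\mathbb E\exp\{c\omega h'(G_i-C\beta)_+^2\}\le3$. Hence, for $|J|\le2s$,

$$\mathbb E\exp\Big\{ch'\sum_{i\in J}(G_i-C\beta)_+^2\Big\}\le3^{2s}.$$

Markov's inequality and a union bound over $J$ yield $\|\widehat z-\nu\eta\|_*\le C(\alpha\sqrt s+\sqrt{D/M})$. This is the rate in (c).

**The list in Aggregation 2.** Take $h_0$ honest responses, and apply a Gaussian tail bound to every subset of size $j$ and every $v\in\mathcal N_0$. All subset averages lie within

$$C\sqrt{D/j+\log(eh_0/j)}\le\epsilon/2$$

of $\nu\eta$, since $j\ge\gamma^2M/16$ and $h_0/j\le8/\gamma$. So $\nu\eta$ is plausible.

If two plausible points are more than $\epsilon$ apart, their witnessing sets share at most $j-1<\gamma h_0/8$ responses. A family of $L$ such points would involve at least

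$$Lh_0-\binom L2\frac{\gamma h_0}8\ge\frac34Lh_0>M$$

machines, which is impossible. The list thus has fewer than $L$ members. By maximality, one of them is within $\epsilon/\nu$ of $\eta$.

**The list in Aggregation 3.** Take $\kappa=\pi_0/200$, and then take $C_1$ large. Since $C_1(1+\Lambda)\le H\le n$, we have

$$\log L\ge4(1+3\Lambda),\qquad r\le\min\{L,q-1\},\qquad1/\gamma\le L.$$

Fix the supports of the columns of $F$, which can be done in at most $e^{2DL^2}$ ways. The resulting subclass of $\mathcal A$ has at most $6sL^7$ real parameters, and membership is decided by $L$ polynomial inequalities of degree at most five. We use two standard results.

- A class with $k'$ real parameters, defined by $L$ polynomial inequalities of degree $d$, has VC dimension at most $2k'\log_2(8edL)$ [Goldberg and Jerrum, 1995, Theorem 2.2].
- Over a class of VC dimension $v$, the empirical frequencies of $h'$ i.i.d. points deviate from their means by at most $C\sqrt{(v+x')/h'}$, except with probability $e^{-x'}$ [Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality].

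Here $v\le CsL^8$. Taking $x'=x+2DL^2$ shows that the honest frequencies are within $\xi$ of $P_{\nu\eta,\Omega}$ on all of $\mathcal A$. Since $\widehat h\le h'$, the point $\nu\eta$ is plausible.

The second entry of (2.1) gives $M\Lambda^2/D\ge e^{H-\Lambda}-e\ge e^{H/4}$. For large $C_1$, it follows that

$$(L\xi)^2\le CL^{11}D/M\le\Lambda^2.$$

Now suppose that $z_1,\dots,z_L$ are plausible and pairwise more than $\epsilon$ apart, with covariance matrices $\Omega_1,\dots,\Omega_L$ as in (2.3). Let the columns of $F$ be $2s$-sparse unit vectors attaining the pairwise distances. Project each row of $U$ onto their span, using orthonormal coordinates. The projected means are more than $\epsilon$ apart in Euclidean norm, and the projected covariances lie between $I$ and $\omega I$.

Let $p_l$ be the projected densities and $A_l=\{p_l>p_{l'}\text{ for all }l'\ne l\}$. These sets are disjoint and belong to $\mathcal A$, and ties have measure zero. Summing (2.3) over them gives

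$$\int\max_lp_l\le\frac{M'}{\widehat h}+L\xi\le1+\frac{2\alpha}\gamma+\Lambda\le e^{2\Lambda}+\Lambda\le e^{3\Lambda}.$$

Lemma A.3 with $\lambda=3\Lambda$ contradicts the separation once the constant in $\epsilon$ is large. Again the list has fewer than $L$ members, and one of them is within $\epsilon/\nu$ of $\eta$.

**Selection.** By (C4), the broadcast and the list are independent of the reserved block. Apply Lemma A.1 to this block, together with a union bound over at most $L^2$ directions. Except with probability $\zeta/(8TK)$, the master's response exists and

$$e_0:=\max_v|v^\top(V-\eta)|\le C\sqrt{\log L/n_0}.$$

Let $\eta_{l^*}$ be a list member within $\epsilon/\nu$ of $\eta$. The selection rule gives

$$\|\widehat\eta-\eta_{l^*}\|_*\le2\max_v|v^\top(\eta_{l^*}-V)|\le2\epsilon/\nu+2e_0.$$

Hence $\|\widehat\eta-\eta\|_*\le3\epsilon/\nu+2e_0$. We check that this is $O(\rho)$.

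- In Aggregation 2, we have $\Lambda\ge\log(4/3)$ and $H<C_1(1+\Lambda)$. So $\sqrt{1+\Lambda}\lesssim\Lambda/\sqrt H$, and $e_0\lesssim\sqrt{(1+\Lambda)/n}\lesssim\rho$.
- In Aggregation 3, the first entry of (2.1) and $H\ge2$ give $H\le2\Lambda\sqrt{n_0/n}$. So $e_0\lesssim\sqrt{H/n_0}\le2\Lambda/\sqrt{nH}$.

**The scalar $\tau$.** This step does not condition on $(a,y)$. The variable $a$ is $\mathcal N(\theta^\top\delta,2\sigma^2/q)$. By the Gaussian isoperimetric inequality, a 1-Lipschitz function of a standard normal vector exceeds its median by more than $t$ with probability at most $\bar\Phi(t)$. Thus $\|y\|/m_q$ satisfies the hypothesis of Lemma A.2 with $m=\sigma$ and $\varsigma=\sigma/m_q$. We obtain

$$|\widehat a-\theta^\top\delta|+|\widehat\sigma-\sigma|\le C\sigma e'.$$

In Aggregation 1, this follows from Lemma A.2 with $e'=(\alpha+\sqrt{D/M})/\sqrt n$. In the other two rules, it follows from the same tail bounds on the reserved block, with $e'=n_0^{-1/2}$, except with probability $\zeta/(8TK)$. In every case $e'\lesssim\rho$, and $Ce'\le1/2$ by (C2). Since $|\theta^\top\delta|\le\sigma\Delta$, we conclude that $\sigma|\widehat\tau-\tau|\le C\rho$. ∎

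### A.5 THE UPDATE

Let $E=\widehat\Sigma_0-\Sigma$. Apply the Gaussian sample covariance bound [Vershynin, 2018, Theorem 4.6.1] to all principal submatrices of order at most $4s$. With probability at least $1-\zeta/4$,

$$\|Ev\|_*\le\epsilon_0\|v\|\quad\text{for all }2s\text{-sparse }v,\qquad\epsilon_0=C\sqrt{D/n_0}\le\frac1{18c_0}.$$

We work on this event, the event in (C3), and the events of Proposition A.1. Their intersection has probability at least $1-\zeta$. Suppose inductively that $\|\widehat\theta^{(t-1)}-\theta^*\|\le b_{t-1}$.

The vector $\tau\theta$ is the projection of $\theta^*$ onto the span of $\theta$ in the $\Sigma$ inner product. The rounded estimator lies in this span, even when it is zero. Hence $\|\theta^*-\tau\theta\|\le2c_0b_{t-1}$. Moreover,

$$\widehat\Sigma_0(\theta^*-\widehat\tau\theta)-\widehat\eta=E(\theta^*-\widehat\tau\theta)+(\tau-\widehat\tau)\Sigma\theta+(\eta-\widehat\eta).$$

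By Proposition A.1, and since $\|\theta\|+\|\Sigma\theta\|\le C\sigma$, this vector has $\|\cdot\|_*$-norm at most $C(\rho+\epsilon_0b_{t-1})\le\lambda_t$. So $\theta^*$ is feasible in (2.4).

Let $\theta^*+u$ be the solution of (2.4). Then $\|u\|_1\le2\sqrt s\|u\|$ and $\|\widehat\Sigma_0u\|_*\le2\lambda_t$. Split $u$ into blocks of $2s$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt{2s}\le3\|u\|$. Therefore

$$6\lambda_t\|u\|\ge u^\top\widehat\Sigma_0u\ge(c_0^{-1}-9\epsilon_0)\|u\|^2\ge\frac{\|u\|^2}{2c_0}.$$

Keeping the $s$ largest entries at most doubles the error, so $\|\widehat\theta^{(t)}-\theta^*\|\le24c_0\lambda_t=b_t$. Iterating $b_t=C(\rho+b_{t-1}\sqrt{D/n_0})$ for $T$ steps proves Theorem 3.1. ∎

For an initial estimator, let $B_0$ be the difference of class means in the open half. With the probability required in (C3),

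$$\|\widehat\Sigma_0\theta^*-B_0\|_*\le\|E\theta^*\|_*+\|B_0-\delta\|_*\le C\sqrt{D/n_0}.$$

The argument just given applies to (2.4) with $\widehat\tau=0$, $\widehat\eta=B_0$ and this radius. It yields $b_0\asymp\sqrt{D/n_0}$.

## B PROOFS OF THEOREM 3.2 AND COROLLARY 3.1

### B.1 MODELS AND ATTACKS

By the sparse Varshamov–Gilbert bound [Massart, 2007, Lemma 4.10], there is a set $\mathcal V$ of $(s-1)$-sparse unit vectors orthogonal to $e_1$, at pairwise distance at least $1/2$, with $|\mathcal V|\ge2$ and $\log|\mathcal V|\ge cD$. For $v\in\mathcal V$ and $\varepsilon\le1/2$, take

$$\mu_k=(k-1)e_1+\varepsilon v\,\mathbb I(k=2),\qquad\text{with either}\quad\Sigma=I\quad\text{or}\quad\Sigma=I-\varepsilon vv^\top.$$

Both families satisfy (C1), and within each the directions $\theta_2^*$ are at least $\varepsilon/2$ apart. Let $P_v$ be the law of one local sample, and let $P_0$ be this law when $\varepsilon=0$. A single observation has KL divergence at most $\varepsilon^2$ from the model with $\varepsilon=0$. Every choice below has $\varepsilon^2\le cD/n_0\le1/4$.

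We use the following testing bound. If $L\ge2$ laws each have KL divergence at most $(\log L)/10$ from a common law, then every test among them has average error at least $1/4$. This follows from Fano's inequality for $L\ge3$ and from Pinsker's inequality for $L=2$. An estimator then has error at least $\varepsilon/4$ with average probability at least $1/4$.

If the Byzantine machines stay silent, the total divergence is at most $(n_0+\gamma Mn)\varepsilon^2$. This gives the lower bound

$$c\min\big\{\sqrt{D/n_0},\ \sqrt{D/(\gamma Mn)}\big\}.\tag{B.1}$$

It remains to prove the lower bound $c\min\{\sqrt{D/n_0},\Lambda/\sqrt{nH}\}$.

Suppose first that $M\sqrt\gamma(1-\sqrt\gamma)<8$. If $\gamma\ge1/2$, then $M\Lambda\lesssim1$. If $\gamma<1/2$, then $\gamma M\ge1$ forces both $M$ and $\Lambda$ to be bounded. In either case $\Lambda\lesssim\sqrt{D/M}$, and (B.1) suffices.

Otherwise, put $\gamma'=\sqrt\gamma$, and let $\widetilde P_v$ be any law with $\widetilde P_v\ge\gamma'P_v$. Mark each machine honest independently with probability $\gamma'$. The other machines draw a false sample from $(\widetilde P_v-\gamma'P_v)/(1-\gamma')$ and follow the protocol. The local samples are then i.i.d. $\widetilde P_v$. By Chebyshev's inequality, more than $\alpha M$ machines are Byzantine with probability at most $1/8$. An error probability of $1/4$ under these laws therefore gives an error probability of at least $1/8$ for some $v$ and some admissible Byzantine set.

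We now construct $\widetilde P_v$ for each entry of (2.1). When $\Sigma=I$, the likelihood ratio is

$$\ell_v=dP_v/dP_0=\exp(bZ_v-b^2/2),$$

where $Z_v$ is standard normal under $P_0$ and $b\le\varepsilon\sqrt n$. Expectations below are under $P_0$.

### B.2 THE TRUSTED SAMPLE

Let $H_1=1+\Lambda\sqrt{n_0/n}$. Take $\Sigma=I$ and $L\ge2$ members of $\mathcal V$, with $\log L\asymp\min\{D,H_1\}$. For $m=1+\sqrt{2\log L}/b$,

$$W:=\mathbb E\max_v\ell_v\le\big(L\,\mathbb E\ell_v^m\big)^{1/m}=L^{1/m}e^{(m-1)b^2/2}\le e^{b\sqrt{2\log L}}.$$

Choose $\varepsilon^2=c\min\{\log L/n_0,\ \Lambda^2/(n\log L)\}$. Then $W\le1/\gamma'$, so the single law with density $\max_v\ell_v/W$ relative to $P_0$ can serve as $\widetilde P_v$ for every $v$. Only the master's sample carries information, and its divergence is at most $(\log L)/10$. Since $H_1/n_0\ge\Lambda^2/(nH_1)$,

$$\varepsilon^2\gtrsim\min\{D/n_0,\ \Lambda^2/(nH_1)\}.$$

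### B.3 THE NUMBER OF MACHINES

Let $H_2=\Lambda+\log(e+M\Lambda^2/D)$. Take $\Sigma=I$, all of $\mathcal V$, and

$$\varepsilon^2=c\min\{D/n_0,\ \Lambda^2/(nH_2)\}.$$

Then $b^2\le c\Lambda^2/H_2\le c\min\{\Lambda,\Lambda^2\}$. Write $f=\gamma'\ell_v$ and $m=\mathbb E(f-1)_+$. Define $\widetilde P_v$ by its density relative to $P_0$,

$$g=f+\frac{1-\gamma'}{1-\gamma'+m}(1-f)_+.$$

This integrates to one, because $\mathbb E(1-f)_+=1-\gamma'+m$. It also satisfies $g\ge f$ and

$$\mathbb E(g-1)^2\le\mathbb E(f-1)_+^2+\frac{m^2}{(1-\gamma')^2}\,\mathbb E(1-f)_+^2.$$

We have

$$\mathbb E(1-f)_+^2\le\min\{1,\ (1-\gamma')^2+e^{b^2}-1\}\le C(1-\gamma')^2$$

and $m^2\le\mathbb E(f-1)_+^2$. Next use $(f-1)_+\le f(\log f)_+$ and tilt the measure by $\ell_v^2$. For a standard normal $Z$,

$$\mathbb E(f-1)_+^2\le e^{b^2-\Lambda}\,\mathbb E\big(bZ+\tfrac32b^2-\tfrac\Lambda2\big)_+^2\le b^2e^{-\Lambda^2/(32b^2)}\le c\Lambda^2e^{-H_2}\le\frac{cD}M.$$

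The middle inequalities use $b^2\le\Lambda/6$, $c\le1/32$, and $\mathbb E(Z-t)_+^2\le e^{-t^2/2}$ for $t\ge0$.

The KL divergence is bounded by the $\chi^2$ divergence. So the total divergence is at most $n_0\varepsilon^2+CcD$, which is at most $(\log|\mathcal V|)/10$ for small $c$.

### B.4 THE UNKNOWN COVARIANCE

Here a smaller variance hides the shift, a familiar device in robust statistics. Take $\Sigma=I-\varepsilon vv^\top$, all of $\mathcal V$, and

$$\varepsilon=c\min\{\sqrt{D/n_0},\ \Lambda/n\}.$$

For $m\in\{0,\varepsilon\}$, the density ratio of $\mathcal N(m,1-\varepsilon)$ to $\mathcal N(0,1)$ has maximum

$$(1-\varepsilon)^{-1/2}e^{m^2/(2\varepsilon)}\le e^{2\varepsilon}.$$

Thus $dP_v/dP_0\le e^{2n\varepsilon}\le1/\gamma'$, and we may take $\widetilde P_v=P_0$ for every $v$. The local machines then carry no information, while the master's divergence is at most $c^2D$.

The largest of the bounds in B.2–B.4 is $c\min\{\sqrt{D/n_0},\Lambda/\sqrt{nH}\}$. Together with (B.1), this proves Theorem 3.2. ∎

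### B.5 PROOF OF COROLLARY 3.1

If $\sqrt{D/n_0}\le\rho$, use the master's initial estimator. Otherwise apply Theorem 3.1(a) to that estimator. This gives the upper bound.

The lower bound of Theorem 3.2 has the same order whenever $\gamma$ is bounded below. In the remaining case, $\Lambda\ge1$ and $z:=\gamma^2M/D\ge1$. Then

$$H\le\Lambda+\log(e+z\Lambda^2e^{2\Lambda})\lesssim z\Lambda^2,$$

so $D/(\gamma^2Mn)=1/(zn)\lesssim\Lambda^2/(nH)$. Hence $\rho\asymp\Lambda/\sqrt{nH}$, and the bounds match again. ∎

## References

- Y. Bao, W. Liu, X. Mao and W. Xiong. Byzantine-tolerant distributed multiclass sparse linear discriminant analysis. *UAI*, 2022.
- T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. *JASA*, 2011.
- T. Cai and L. Zhang. High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *JRSS B*, 2019.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
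- M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.
- W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.
- Z. Chen, S. Compton, D. Kane and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.
- I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
- W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min and P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.
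- Q. Mai, Y. Yang and H. Zou. Multiclass sparse discriminant analysis. *Statistica Sinica*, 2019.
- P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
- L. Tian and Q. Gu. Communication-efficient distributed sparse linear discriminant analysis. *AISTATS*, 2017.
- K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, Y. Sun, B. Li and K. Li. Byzantine-robust distributed sparse softmax regression. arXiv:2611.09110, 2026.
- D. Yin, Y. Chen, K. Ramchandran and P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. *ICML*, 2018.
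- B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song and M. Jordan. Byzantine-robust federated learning with optimal statistical rates. *AISTATS*, 2023.
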